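\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\title{\bf Testing Dynamic Weak Separability of\\ Multivariate Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic weak separability allows a multivariate functional time series to be represented by one set of functional filters, with scores that carry its partial correlation graph. In this paper, we determine what a stationary Gaussian record can reveal about this assumption. Without a quantitative smoothness bound on the spectral density, a violation can be detected by a lower semicontinuous test of fixed level if and only if the density is entangled, in the sense of quantum information, on a set of frequencies of positive measure. In the same setting, all connected graphs have the same testable implications. Under a H\"older bound of order $s>1/2$ and for a fixed number of series, the minimax separation rate from $J$ time points is $J^{-4s/(8s+3)}$. This is exact up to constants for curves in a fixed finite-dimensional space, and up to logarithmic factors when the basis expansion of the spectral density has exponentially decaying tails. The rate lies strictly between the classical rates of nonparametric testing and estimation. Under the H\"older bound, the graph of a dynamically weakly separable series with nonsingular eigen-matrices can also be recovered consistently. None of the procedures requires an eigenvalue gap.
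\end{abstract}

\section{Introduction}

Principal component analysis is the usual first step in reducing a sample of curves to a few scores. For serially dependent curves the optimal linear reduction is dynamic, with filters derived from the spectral density operator \citep{hormann}. When several series are observed together, as in a monitoring network, one wants the scores to be comparable across stations and to retain the dependence between them. \citet{tan} achieve both through \emph{dynamic weak separability}: at each frequency, a single orthonormal basis diagonalizes all spectral and cross-spectral operators. This extends the partial separability of \citet{zapata}, and it underlies their optimal representation, their formula for the partial correlation graph and their pooled filter estimator. A related frequency-domain approach to multiple series appears in \citet{guo}.

It is therefore important to know whether the assumption can be checked. Tests are available for strong separability \citep{aston,constantinou} and for static forms of weak separability \citep{lynch,liang}. In the frequency domain, \citet{eichler} tests smooth constraints on a spectral matrix, and \citet{vandelft} quantify departures from several structural assumptions on spectral operators. \citet{tan} refer to an empirical check of their condition for one dataset. We know of no earlier result on which violations of dynamic weak separability are detectable, or how small they may be.

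Two features distinguish the problem. The condition is nonlinear and holds frequency by frequency, whereas a finite record only provides averages over frequencies. Moreover, the set of weakly separable operators is singular wherever two components have the same eigen-matrix. Functional data always come close to such points, because their eigen-matrices tend to zero.

We make three contributions, all for centered stationary Gaussian series.

First, we identify the testable content of the assumption when no smoothness bound is known. Call a positive operator \emph{unentangled} if it is a limit of sums of strongly separable positive operators. No lower semicontinuous test has power above its level against an unentangled spectral density. This persists if the null is restricted to infinitely differentiable densities with nonsingular eigen-matrices, eigenvalue gaps and any prescribed connected graph. Conversely, one test holds its level at every sample size, with no mixing condition, and is consistent against every other spectral density.

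Second, we find the minimax separation rate when the density is H\"older of order $s>1/2$ in frequency. For a fixed number of series and finite-dimensional curves it is $J^{-4s/(8s+3)}$. The exponent is the same for infinite-dimensional curves whose basis tails decay faster than every power. The classical exponents are $4s/(8s+2)$ for testing \citep{ingster} and $4s/(8s+4)$ for estimation. Thus the usual testing rate is unattainable, and yet violations smaller than the estimation error can be detected.

Finally, we consider recovery of the graph, which \citet{tan} leave for future work. With three or more series and no smoothness bound, no edge can be certified by a lower semicontinuous test. With the bound and nonsingular eigen-matrices, a simple estimator is consistent and needs no truncation number.

Several ideas are borrowed. Entanglement was defined for mixed states by \citet{werner}, and weakly separable positive operators of unit trace are the states of zero discord of \citet{ollivier}. Our negative result is in the spirit of \citet{potscher}, \citet{shah} and \citet{lundborg}, and uses the classical convexifying effect of rapid oscillation. Our lower bound uses moment matching as in \citet{lepski}, where the same exponent arises in estimating an $L^4$ norm. Singular algebraic hypotheses in parametric models are studied by \citet{drton} and \citet{sturma}. The main new device in our upper bound is a regularized whitening of the commutators, together with a polynomial argument showing that the whitened signal survives local averaging near the singularities.

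Section~\ref{frame} characterizes the detectable alternatives. Section~\ref{smooth} treats smooth spectral densities. Section~\ref{ill} gives two exact examples, and Section~\ref{disc} discusses limitations. All proofs are in the Supplementary Materials at the end.

\section{The Testable Content of Dynamic Weak Separability}\label{frame}

Let $H=L^2([0,1],\mathbb C)$, with real trigonometric basis $\varphi_1,\varphi_2,\ldots$, and let $V=\{1,\ldots,p\}$, $p\ge2$. We view operators on $\mathbb C^p\otimes H$ as $p\times p$ arrays of operators on $H$. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert--Schmidt norm, and $\|\cdot\|_{\rm tr}$ the trace norm. For functions of $\theta\in[-\pi,\pi]$, the notation $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$, and the measure $|S|$ of a set, refer to $\mathrm d\theta/2\pi$. So do integrals written without $\mathrm d\theta$.

We observe $\be_1,\ldots,\be_J$ from a centered stationary Gaussian series in $L^2([0,1],\mathbb R^p)$ with
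\[
C_u=\E(\be_{j+u}\otimes\be_j)=\int_{-\pi}^{\pi}f(\theta)\exp(-\ii u\theta)\dd\theta .
\]
The spectral density $f$ takes positive trace-class values, is integrable in trace norm, and satisfies $f(-\theta)=\overline{f(\theta)}$. We write $C_u^f$, $\E_f$ and $\Pp_f$ when needed.

\subsection{Dynamic Weak Separability and Entanglement}

Let $\W$ be the set of Hilbert--Schmidt operators $\sum_k\eta_k\otimes\psi_k\psi_k^*$, where the $\eta_k$ are Hermitian $p\times p$ matrices and $(\psi_k)$ is an orthonormal basis of $H$. The series is \emph{dynamically weakly separable} if, for almost every $\theta$,
\begin{equation}\label{dws}
f(\theta)=\sum_{k\ge1}\eta_k(\theta)\otimes\psi_k(\theta)\psi_k(\theta)^*\in\W .
\end{equation}
When the eigen-matrices $\eta_k(\theta)$ are nonsingular, the partial correlation graph $(V,E)$ omits the pair $(i,i')$ exactly when $[\eta_k(\theta)^{-1}]_{ii'}=0$ for all $k$ and almost all $\theta$ \citep[Theorem 1]{tan}. We use this as the definition of the graph.

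Let $\mathcal S$ be the trace-norm closure of the finite sums of operators $vv^*\otimes\psi\psi^*$, with $v\in\mathbb C^p$ and $\psi\in H$. A positive trace-class operator outside $\mathcal S$ is \emph{entangled}. In contrast to \eqref{dws}, the functions $\psi$ need not be orthogonal.

For a graph $G$ on $V$, define $\mathcal S_G$ in the same way, with each $v$ supported in one connected component. Equivalently, $\mathcal S_G$ consists of the members of $\mathcal S$ whose blocks between different components vanish. Put
\[
\mathcal U_G=\{f: f(\theta)\in\mathcal S_G\text{ for almost every }\theta\}.
\]
This convex cone contains every density \eqref{dws} with graph $G$. If $G$ is connected, it does not depend on $G$ and contains every density \eqref{dws}.

\subsection{Alternatives That Cannot Be Detected}

A test is a measurable function $\Psi$ of the data with values in $[0,1]$. In this section we require it to be lower semicontinuous in the $L^2$ topology. This covers any rule that rejects when a continuous statistic exceeds a continuous critical value. It also covers \emph{every} test based on finitely many bounded linear measurements of the curves with fixed nondegenerate Gaussian errors, since averaging over the errors gives a continuous function.

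A negative result is stronger for a smaller null. For $L\in(0,\infty]$, let $\mathcal R_G(L)$ consist of the densities \eqref{dws} such that the kernel of $f$ is infinitely differentiable in all three arguments, $\tr f(\theta)\le L$, all $\eta_k(\theta)$ are nonsingular, the graph is exactly $G$, and
\[
\inf_\theta\{\tr\eta_k(\theta)-\tr\eta_{k+1}(\theta)\}>0\quad\text{for every }k.
\]
The last requirement is the eigenvalue gap condition of \citet{tan}.

\begin{theo}\label{neg}
Let $f\in\mathcal U_G$ satisfy $\tr f(\theta)\le L$ almost everywhere. For every $J$ and every lower semicontinuous test $\Psi$,
\[
\E_f\Psi\le\sup_{g\in\mathcal R_G(L)}\E_g\Psi .
\]
\end{theo}

The proof is in Part A.1. For $p\ge3$, deleting one edge from the complete graph leaves it connected. This gives the following consequence.

\begin{coro}\label{edge}
Let $p\ge3$ and $i\ne i'$. Suppose a lower semicontinuous test has level $\alpha$ on $\mathcal R_G(L)$ for every $G$ that omits $(i,i')$. Then it rejects with probability at most $\alpha$ under every dynamically weakly separable density with $\tr f\le L$, however strong that edge may be.
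\end{coro}

\subsection{A Test Against All Other Alternatives}

For $0\le u<m$ put $\hat C_u^{(m)}=m^{-1}\sum_{j=1}^{m-u}\be_{j+u}\otimes\be_j$. With $n=\lfloor J/2\rfloor$, define
\begin{align*}
\hat D&=\inf_{g\in\mathcal U_G}\sum_{u=0}^{n-1}2^{-u}\big\|\hat C_u^{(n)}-(1-u/n)C_u^g\big\|^2,\\
\hat v&=\frac1J\sum_{u=0}^{J-1}\big\{\|\hat C_u^{(J)}\|^2+(\tr\hat C_u^{(J)})^2\big\}.
\end{align*}
Both statistics are continuous. The second measures the serial dependence present in the record and replaces a mixing assumption.

\begin{theo}\label{pos}
For $\alpha\in(0,1)$ there is $c_\alpha$, depending only on $\alpha$, such that for every $p$ and $G$:

(a) $\Pp_f(\hat D>c_\alpha\hat v)\le\alpha$ for all $f\in\mathcal U_G$ and all $J\ge2$;

(b) $\Pp_f(\hat D>c_\alpha\hat v)\to1$ as $J\to\infty$ for every $f\notin\mathcal U_G$.
\end{theo}

The proof is in Part A.2. By Theorems~\ref{neg} and~\ref{pos}, the model \eqref{dws} with graph $G$ has exactly two testable implications: the spectral density is unentangled, and different connected components are independent. Neither the orthogonality in \eqref{dws} nor the placement of edges within a component adds a third.

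\section{Inference for Smooth Spectral Densities}\label{smooth}

A smoothness bound prevents the oscillations behind Theorem~\ref{neg}. Fix $s>1/2$ and $L<\infty$, and put $\ell=\lceil s\rceil-1$. Let $\mathcal F_s(L)$ consist of the $2\pi$-periodic spectral densities with
\[
\tr f(\theta)\le L,\qquad \max_{0\le k\le\ell}\|f^{(k)}(\theta)\|\le L,\qquad
\|f^{(\ell)}(\theta)-f^{(\ell)}(\theta')\|\le L|\theta-\theta'|^{s-\ell}.
\]
Write $A^{[d]}$ for the compression of $A$ to $\mathbb C^p\otimes\operatorname{span}(\varphi_1,\ldots,\varphi_d)$. For a sequence $\gamma_d\downarrow0$, let $\mathcal F_s(L,\gamma)$ be the subclass with $\sup_\theta\|f(\theta)-f(\theta)^{[d]}\|\le\gamma_d$ for all $d\ge2$. Set
\[
d_J=\min\{d\ge2:\gamma_d\le1/J\}.
\]

We measure a violation by $\Delta(f)=\|\dist\{f(\cdot),\W\}\|_2$, where $\dist$ is Hilbert--Schmidt distance. For $\alpha\in(0,1/2)$, the \emph{minimax separation} $\rho_J^*$ is the infimum of those $\rho$ for which some test has level $\alpha$ on $\{f\in\mathcal F_s(L,\gamma):\Delta(f)=0\}$ and power $1-\alpha$ on $\{f\in\mathcal F_s(L,\gamma):\Delta(f)\ge\rho\}$. Here all measurable tests are allowed.

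\subsection{First-Step Estimation}\label{first}

Choose an orthonormal basis $\Theta_1,\ldots,\Theta_{p^2}$ of the Hermitian $p\times p$ matrices, and write a self-adjoint operator as $A=\sum_a\Theta_a\otimes A_a$. Define
\[
B(A,A')=\tfrac{\ii}4\big([A_a,A'_b]+[A'_a,A_b]\big)_{a,b},\qquad Q(A)=B(A,A),\qquad \D_A=2B(A,\cdot).
\]
The map $B$ is symmetric and bilinear, with $\|B(A,A')\|\le\|A\|\|A'\|$. Commuting compact self-adjoint operators have a common eigenbasis, so $\W=\{A:Q(A)=0\}$.

Project the curves onto their first $d=d_J$ coordinates and add independent standard Gaussian white noise in $\mathbb R^{pd}$. The new density is $f^\circ=f^{[d]}+I/2\pi$, and the added multiple of the identity does not affect $Q$. Let $\mathcal X$ be the real space of Hermitian $pd\times pd$ matrices, $\mathcal Y$ the real space of $p^2\times p^2$ arrays of Hermitian $d\times d$ matrices, and $\W_d=\{A\in\mathcal X:Q(A)=0\}$.

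Take five blocks of $n=\lfloor J/9\rfloor$ consecutive observations, separated by gaps of length $n$. From block $k=0,\ldots,4$ compute the unbiased sample autocovariances $\tilde C_{k,u}$ and
\[
\hat f_k(\theta)=\frac1{2\pi}\sum_u\omega(u/n)\tilde C_{k,u}\exp(\ii u\theta).
\]
Here $\omega:\mathbb R\to[0,1]$ is a fixed smooth even function that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Set
\[
r=\lceil J^{4/(8s+3)}\rceil,\qquad \sigma=(r/J)^{1/2}.
\]
Divide $[-\pi,\pi)$ into $r$ equal \emph{coarse arcs}. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each arc. The pilot estimate is $\hat P=\Pi\hat f_0$.

\subsection{The Whitened Commutator Statistic}\label{second}

Put
\[
\mathcal B(g,g')=B(g,g')-B(g-\Pi g,g'-\Pi g'),\qquad
\hat q=\mathcal B(\hat f_1,\hat f_2),\qquad \hat q'=\mathcal B(\hat f_3,\hat f_4).
\]
Only the product of the two rough parts is discarded, so the resulting bias is quadratic in the approximation error. This is the familiar principle for quadratic functionals \citep{bickel}.

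The noise in $\hat q$ is large in directions that join well separated components, and small in directions that join nearly tied ones. To equalize it, define at each frequency
\[
N:\mathcal X\oplus\mathcal Y\to\mathcal Y,\qquad N(x,z)=\D_{\hat P(\theta)}x+\sigma z,\qquad N^+=N^*(NN^*)^{-1}.
\]
Let $M=2\ell(\dim\mathcal Y+1)+1$. For $j\ge0$, cut each coarse arc into $2^j$ equal \emph{fine arcs}, and let $\Pi_j$ project onto functions that are polynomials of degree at most $M$ on each of them. Define
\[
T_j=\langle\Pi_jN^+\hat q,\ \Pi_jN^+\hat q'\rangle_2 .
\]
For a constant $\Gamma$, we reject dynamic weak separability if
\begin{equation}\label{test}
\sup_\theta\dist\{\hat P(\theta),\W_d\}>\Gamma\sigma r^{1/40}
\quad\text{or}\quad
T_j>\tau_j:=\Gamma\,2^{3j/5}\frac{\sqrt r}{J}\ \text{ for some }j\ge0 .
\end{equation}
The first rule detects violations visible in the pilot. The second accumulates evidence from violations that are too small to be seen on any single arc.

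\subsection{Statistical Properties}

\begin{theo}\label{rate}
Let $p\ge2$, $s>1/2$ and $\alpha\in(0,1/2)$. There are positive constants $c,C,J_0$ depending only on $(s,L,\alpha)$, and an absolute constant $c_*$, such that for $J\ge J_0$,
\[
c\,J^{-4s/(8s+3)}\ \le\ \rho_J^*\ \le\ C\,(pd_J)^{c_*}J^{-4s/(8s+3)} .
\]
The upper bound is attained by \eqref{test} with $\Gamma$ polynomial in $pd_J$. In particular, for fixed $p$:

(a) $\rho_J^*\asymp J^{-4s/(8s+3)}$ if $\gamma_d=0$ for some $d$;

(b) the same holds up to a power of $\log J$ if $\gamma_d$ decays exponentially;

(c) $\rho_J^*=J^{-4s/(8s+3)+o(1)}$ if $\gamma_d$ decays faster than every power of $d$.
\end{theo}

The proof occupies Parts A.3--A.5. The exponent has a simple explanation. Near a tie, a mixture of weakly separable perturbations can match the first three moments of a mixture of nonseparable ones. A perturbation of size $\epsilon$ on one arc then contributes information of order $(\epsilon^2J/r)^4$, instead of the usual $(\epsilon^2J/r)^2$. Solving $r(\epsilon^2J/r)^4=1$ with $\epsilon=r^{-s}$ gives the rate.

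Smoothness also removes the obstacle in Corollary~\ref{edge}. Let $\W_{ii'}$ consist of the operators $\sum_k\eta_k\otimes\psi_k\psi_k^*\in\W$ in which every $\eta_k$ has zero $(i,i')$ cofactor. Let $\tilde f$ be the Bartlett lag-window estimator based on $\hat C_u^{(J)}$ with bandwidth $\lceil J^{1/2}\rceil$, and put
\[
\hat E=\big\{(i,i'):i\neq i',\ \|\dist\{\tilde f(\cdot),\W_{ii'}\}\|_2>J^{-1/5}\big\}.
\]

\begin{theo}\label{graph}
Let $s>1/2$, and let $f\in\mathcal F_s(L)$ satisfy \eqref{dws} with nonsingular eigen-matrices and edge set $E$. Then $\Pp_f(\hat E\not\subset E)\le CJ^{-1/10}$, where $C$ depends only on $(s,L)$. For each such $f$, $\Pp_f(\hat E=E)\to1$.
\end{theo}

The proof is in Part A.6. No condition on the basis tails is needed here.

\section{Illustrations}\label{ill}

\emph{Independent stations.} Let two independent stations produce independent daily curves with covariance operators $K_1$ and $K_2$. If these do not commute, \eqref{dws} fails at every frequency. Take a smooth, even, $2\pi$-periodic function $\chi\ge0$ of mean one, supported in $|\theta|<\pi/2$ modulo $2\pi$, and set
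\[
g(\theta)=(2\pi)^{-1}\operatorname{diag}\{\chi(J\theta)K_1,\ \chi(J\theta+\pi)K_2\}.
\]
At most one block is nonzero at any frequency, so $g$ satisfies \eqref{dws}. Its autocovariances at lags $0,\ldots,J-1$ are those of the original series. The two records therefore have the same distribution, however different the eigenfunctions of $K_1$ and $K_2$ are.

\emph{A common factor with different shapes.} For $i=1,2$ and $0<\lambda<1$, let
\[
\varepsilon_{ij}=\sqrt{\lambda/2}\,\zeta_j\varphi_i+\sqrt{(1-\lambda)/4}\,(\zeta_{ij1}\varphi_1+\zeta_{ij2}\varphi_2),
\]
where all the $\zeta$'s are independent standard normal variables. The common factor explains a fraction $\lambda$ of the variance. We have $2\pi f=\lambda ww^*+(1-\lambda)I_4/4$ with $w=(\varphi_1,\varphi_2)/\sqrt2$. The cross-spectral operator is not normal, so \eqref{dws} fails for every $\lambda$.

A positive operator on $\mathbb C^2\otimes\mathbb C^2$ is unentangled exactly when exchanging its two off-diagonal blocks leaves it positive \citep{peres,horodecki}. After this exchange, the smallest eigenvalue of $2\pi f$ is $(1-3\lambda)/4$. In the setting of Section~\ref{frame}, the violation is thus detectable if and only if $\lambda>1/3$. Under a smoothness bound it is detectable for every $\lambda>0$.

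\section{Discussion}\label{disc}

Failure to reject dynamic weak separability says little unless a bound on spectral smoothness is stated with it. Without such a bound, only the weaker hypothesis of no entanglement is being tested. With one, both the assumption and the graph become accessible, although ties between components make testing harder than in classical nonparametric problems.

Several limitations remain. The results assume Gaussianity, and the procedures use fully observed curves. The test \eqref{test} depends on $s$, $L$ and $\gamma$, and its constants have not been tuned for practice. The bounds in Theorem~\ref{rate} do not match in exponent when $p$ or $d_J$ grows polynomially in $J$. The lower bound uses nearly tied eigen-matrices, so it does not cover classes with a known gap between all of them. Finally, we make no claim of computational efficiency for the distances that enter the procedures.

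\appendix
\section{Supplementary Materials}

\subsection{Proof of Theorem~\ref{neg}}

It suffices to find $g\in\mathcal R_G(L)$ with $\max_{|u|<J}\|C_u^g-C_u^f\|_{\rm tr}$ arbitrarily small. Indeed, the covariance operators of the records then converge in trace norm. The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|^2\le\|\Sigma-\Sigma'\|_{\rm tr}$ of \citet{powers} gives Gaussian couplings that converge in mean square, and the portmanteau theorem finishes the proof. We construct $g$ on $[0,\pi]$ and extend it by conjugation.

\emph{Step 1: a step function.} Partition $[0,\pi]$ into arcs of length at most $\delta$. Since $\mathcal S_G$ is a closed convex cone, the average of $f$ over an arc $I$ is $\beta_IA_I$, with $0\le\beta_I\le L$, $A_I\in\mathcal S_G$ and $\tr A_I=1$. Approximate $A_I$ within $\delta$ in trace norm by a finite convex combination of operators $vv^*\otimes\psi\psi^*$ with unit vectors $v,\psi$. By density, we may assume that the support of each $v$ is an entire connected component, and that all $\psi$ lie in $\operatorname{span}(\varphi_1,\ldots,\varphi_d)$ for some $d$.

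Subdivide $I$ in proportion to the weights, and set $g_0=\beta_Ivv^*\otimes\psi\psi^*$ on the corresponding pieces. Replacing the exponential by its value at one point of $I$ shows that, for $|u|<J$,
\[
\Big\|\int_I(g_0-f)\exp(-\ii u\theta)\dd\theta\Big\|_{\rm tr}\le(2J+1)\delta\int_I\tr f\dd\theta .
\]
It remains to approximate $g_0$ in integrated trace norm by members of $\mathcal R_G(L)$.

\emph{Step 2: imposing the graph.} If $v$ has support $V_0$, define $\Phi_v$ by
\[
x^*\Phi_vx=\|x\|^2+\lambda\sum_{\text{edges }(i,i')\text{ in }V_0}\Big|\frac{x_i}{v_i}-\frac{x_{i'}}{v_{i'}}\Big|^2+\lambda\sum_{i\notin V_0}|x_i|^2 .
\]
This matrix is positive definite and vanishes at all non-edges. As $V_0$ is connected, the form multiplying $\lambda$ has kernel $\mathbb Cv$. Hence $\Phi_v^{-1}\to vv^*$ as $\lambda\to\infty$. For each $\psi$, choose a unitary $U_\psi$ of $\operatorname{span}(\varphi_1,\ldots,\varphi_d)$ with $U_\psi\varphi_1=\psi$, and extend it by the identity.

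\emph{Step 3: smoothing.} The positive definite matrices vanishing at the non-edges form a convex set, and the unitary group is connected. We can therefore choose smooth functions $\Phi(\theta)$ and $U(\theta)$ in these sets that equal $\Phi_v$ and $U_\psi$ on the respective pieces, outside a set of arbitrarily small measure. Near $0$ and $\pi$, take $U=I$ and $\Phi=I+\operatorname{Adj}(G)/p$, where $\operatorname{Adj}(G)$ is the adjacency matrix. Choose a smooth $\beta$ with $0<\beta\le\min(L,1+\max_I\beta_I)$, constant near $0$ and $\pi$, and close to $\tr g_0$ in $L^1$. For $0<\epsilon<1$ put
\[
\eta_k(\theta)=(1-\epsilon)\epsilon^{k-1}\beta(\theta)\frac{\Phi(\theta)^{-1}}{\tr\Phi(\theta)^{-1}},\qquad \psi_k(\theta)=U(\theta)\varphi_k .
\]
The resulting density $g$ belongs to $\mathcal R_G(L)$ and has trace $\beta$. It is arbitrarily close to $g_0$ when $\lambda$ is large and $\epsilon$, the exceptional set and the error in $\beta$ are small. \qed

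\subsection{Proof of Theorem~\ref{pos}}

Put $a_u=\|C_u\|^2+(\tr C_u)^2$ and $v_m=m^{-1}\sum_{u=0}^{m-1}a_u$. The Gaussian fourth-moment formula gives
\begin{align*}
\E\|\hat C_u^{(m)}-\E\hat C_u^{(m)}\|^2&\le\frac1{m^2}\sum_{j,k\le m-u}\big\{(\tr C_{j-k})^2+\|C_{j-k+u}\|\|C_{j-k-u}\|\big\}\le2v_m,\\
\Var(\tr\hat C_u^{(m)})&\le\frac1{m^2}\sum_{j,k\le m-u}\big\{\|C_{j-k}\|^2+\|C_{j-k+u}\|\|C_{j-k-u}\|\big\}\le4v_m .
\end{align*}
Since $\E\hat C_u^{(J)}=(1-u/J)C_u$ and $2n\le J\le3n$, it follows that
\[
v_n/12\le\E\hat v\le7v_J .
\]

(a) We may assume $f\ne0$. Taking $g=f$ in the infimum gives $\E\hat D\le4v_n\le48\,\E\hat v$. By \citet{carbery}, a polynomial $F\neq0$ of degree at most four in a Gaussian vector satisfies $\Pp(|F|<x\E|F|)\le Cx^{1/4}$, with $C$ absolute. This extends to $\hat v$, which is the $L^1$ limit of the polynomials obtained by projecting the curves. Hence, for every $x>0$,
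\[
\Pp(\hat D>c_\alpha\hat v)\le Cx^{1/4}+48/(c_\alpha x).
\]
Choose first $x$ and then $c_\alpha$ so that both terms are at most $\alpha/2$.

(b) The Riemann--Lebesgue lemma gives $a_u\to0$. Thus $\hat v\to0$ in probability, and $\hat D^{1/2}\ge D_n^{1/2}-o_{\rm p}(1)$, where
\[
D_n=\inf_{g\in\mathcal U_G}\sum_{u<n}2^{-u}(1-u/n)^2\|C_u^f-C_u^g\|^2 .
\]
Suppose $\liminf D_n=0$. Then some sequence $g_m\in\mathcal U_G$ satisfies $\|C_u^{g_m}-C_u^f\|\to0$ for every $u$. Let $F_k$ be the Fej\'er kernel. The cone $\mathcal S_G$ is preserved by positive averages and by compression, so $(F_k*g_m)(\theta)^{[d]}\in\mathcal S_G$. Letting $m\to\infty$ and then $d\to\infty$ gives $(F_k*f)(\theta)\in\mathcal S_G$, because both limits hold in trace norm. Finally, $F_k*f\to f$ in integrated trace norm, so $f\in\mathcal U_G$. For $f\notin\mathcal U_G$ we therefore have $\liminf D_n>0$, which proves (b). \qed

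\subsection{Three Lemmas}

The first lemma applies the spectral clustering idea of \citet{pearcy} to several matrices. Dimension-free estimates in the normalized Hilbert--Schmidt norm are studied by \citet{filonov} and \citet{bansil}. We need the exponent $1/2$ and can afford a polynomial constant.

\begin{lemm}\label{loj}
For $A\in\mathcal X$, $\dist(A,\W_d)\le\Lambda\|Q(A)\|^{1/2}$, where $\Lambda=5p^2d^{3/2}$.
\end{lemm}

\begin{proof}
Put $m=p^2$ and $\delta=\max_{a,b}\|[A_a,A_b]\|\le2\|Q(A)\|$. Assume $\delta>0$ and let $g=(8m\delta)^{1/2}$. We modify the matrices in $m$ steps. Before step $a$, the first $a-1$ matrices commute with all the others, and every commutator has norm at most $\delta\{1+(a-1)/m\}\le2\delta$.

At step $a$, split the spectrum of the current $A_a$ at all gaps larger than $g$. Let $\mathcal E$ retain the diagonal blocks of the resulting decomposition. In an eigenbasis of $A_a$ we see that
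\[
\|A_b-\mathcal EA_b\|\le\|[A_a,A_b]\|/g\le2\delta/g .
\]
Replace $A_b$ by $\mathcal EA_b$ for $b\ne a$. Replace $A_a$ on each block by one of its eigenvalues there, which moves it by at most $d^{3/2}g$. The first $a-1$ matrices are unchanged, and the first $a$ now commute with all the others. The identity
\[
[\mathcal EX,\mathcal EY]=\mathcal E[X,Y]-\mathcal E[X-\mathcal EX,Y-\mathcal EY]
\]
shows that the remaining commutator norms increase by at most $2(2\delta/g)^2=\delta/m$.

At the end the matrices commute, and each has moved by at most $d^{3/2}g+2m\delta/g\le\frac54d^{3/2}g$. The total squared displacement is at most $25m^2d^3\|Q(A)\|$.
\end{proof}

For $A\in\mathcal X$ and $t>0$, define
\begin{equation}\label{kappa}
y=(\D_A\D_A^*+t^2I)^{-1}Q(A),\qquad
\kappa^2=\langle y,Q(A)\rangle=\|\D_A^*y\|^2+t^2\|y\|^2 .
\end{equation}

\begin{lemm}\label{dual}
If $\dist(A,\W_d)>3\Lambda t$, then $\kappa>t$.
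\end{lemm}

\begin{proof}
Suppose $\kappa\le t$, and put $x=\D_A^*y$. Then $\|x\|\le t$ and
\[
Q(A-x)=Q(A)-\D_Ax+Q(x)=t^2y+Q(x).
\]
This has norm at most $2t^2$, so Lemma~\ref{loj} gives $\dist(A,\W_d)\le t+\sqrt2\Lambda t\le3\Lambda t$.
\end{proof}

\begin{lemm}\label{blocks}
Let $f\in\mathcal F_s(L)$, $\bar f=\E\hat f_k$ and $\xi_k=\hat f_k-\bar f$. With $C$ depending only on $(s,L)$:

(a) $\sup_\theta\|\bar f-f^\circ\|\le Cn^{-s}$, and $\sum_{|u|>m}\|C_u^f\|^2\le C(1+m)^{-2s}$ for all $m\ge0$;

(b) $\E\langle g,\xi_k\rangle_2^2\le C\|g\|_2^2/J$ for every square-integrable $\mathcal X$-valued $g$;

(c) the joint law of the five blocks is within $CJ^{1/2-s}$ in total variation of the product of their laws.
\end{lemm}

\begin{proof}
(a) We have $\bar f(\theta)=\int_{\mathbb R}f^\circ(\theta-x/n)\check\omega(x)\dd x$, where $\check\omega$ is a Schwartz function with integral one and vanishing higher moments. Taylor's formula gives the first bound. The same approximation applies to $f$ itself with any degree $m$, and Parseval's identity gives the second bound.

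(b) The variable $\langle g,\hat f_k\rangle_2$ is a quadratic form $X^*TX$ in the block $X$. Parseval's identity gives $\|T\|^2\le C\|g\|_2^2/n$, since only lags up to $n/2$ occur. The covariance of $X$ has operator norm at most $2\pi L+1$. The variance is therefore at most $2(2\pi L+1)^2\|T\|^2$.

(c) If $\Sigma,\Sigma'\succeq cI$, the symmetrized Kullback--Leibler divergence of the centered Gaussian laws is
\begin{equation}\label{kl}
\tfrac12\tr\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\|\Sigma-\Sigma'\|^2/(2c^2).
\end{equation}
The added noise makes this applicable with $c=1$ to the joint covariance and its block-diagonal part. By (a), their squared distance is at most $Cn^{1-2s}$. Apply Pinsker's inequality.
\end{proof}

\subsection{The Upper Bound in Theorem~\ref{rate}}

By Lemma~\ref{blocks}(c), we may treat the blocks as independent at a cost of at most $\alpha/4$ in each error probability. Below, $C$ depends only on $(s,L,\alpha)$, and $K$ denotes a quantity $C(pd)^c$ with $c$ absolute. Both may change between occurrences. Neither depends on $\Gamma$ or on the constant $R$ introduced later. Put $\rho=r^{-s}$. Then
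\begin{equation}\label{scales}
\sigma/\rho\ge r^{1/8},\qquad \rho^4/\sigma^2\asymp\sqrt r/J,\qquad 1/J\le C\rho^2 .
\end{equation}
Write $b=\bar f-f^\circ$, $P=\Pi\bar f$ and $e=\bar f-P$. The projection $\Pi$ is bounded in supremum norm by a constant depending on $\ell$. Hence $\sup\|b\|\le CJ^{-s}$ and $\sup\|e\|\le C\rho$. Also,
\[
q:=\E\hat q=Q(\bar f)-Q(e)=Q(P)+\D_Pe .
\]

\emph{Step 1: the pilot.} Let $Z$ be the function equal to $1+\sigma^{-1}\sup_I\|\hat P-P\|$ on each coarse arc $I$. In an orthonormal polynomial basis on $I$, the difference $\hat P-P$ has $(\ell+1)(pd)^2$ real coefficients. Each is a centered Gaussian quadratic form with variance at most $C/J$, and the basis functions are bounded by $C\sqrt r$. All moments of a Gaussian quadratic form are controlled by its second moment, so
\[
\E Z(\theta)^{40}\le K,\qquad \E\|\Pi\xi_k(\theta)\|^2\le K\sigma^2 .
\]
There is thus an event $\Omega$, determined by the pilot and of probability at least $1-\alpha/4$, on which $\int Z^{40}\le K$. On $\Omega$ we have $\int Z^4\le K$ and $\sup Z\le Kr^{1/40}$.

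If $y=(N^+)^*v$, then $\|\D_{\hat P}^*y\|^2+\sigma^2\|y\|^2=\|N^*y\|^2\le\|v\|^2$. The operator norm of $\D_P-\D_{\hat P}$ is at most $2\|P-\hat P\|$. Consequently, at every frequency,
\begin{equation}\label{white}
\sigma\|(N^+)^*v\|\le\|v\|,\qquad \|\D_P^*(N^+)^*v\|\le2Z\|v\| .
\end{equation}

\emph{Step 2: the variance.} Since $\mathcal B$ is symmetric and $\mathcal B(g,g')=B(\Pi g,g')+B(g-\Pi g,\Pi g')$,
\[
\hat q-q=B(P,\xi_1+\xi_2)+B(e,\Pi\xi_1+\Pi\xi_2)+B(\Pi\xi_1,\xi_2)+B(\xi_1-\Pi\xi_1,\Pi\xi_2).
\]
Apply Lemma~\ref{blocks}(b) to each term, conditioning on $\xi_1$ in the third and on $\xi_2$ in the fourth. For any fixed $\mathcal Y$-valued function $y$ this gives
\[
\Var\langle y,\hat q\rangle_2\le KJ^{-1}\big(\|\D_P^*y\|_2^2+\sigma^2\|y\|_2^2\big).
\]
Condition on the pilot. By \eqref{white}, the covariance operator $\Sigma_j$ of $\Pi_jN^+\hat q$ satisfies $0\preceq\Sigma_j\preceq KJ^{-1}Z^2$ on the range of $\Pi_j$. There are $r2^j$ fine arcs, each contributing at most $K$ dimensions. On $\Omega$ it follows that
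\[
\|\Sigma_j\|\le\nu_j:=K2^{j/2}\sqrt r/J .
\]
Put $h=N^+q$ and $m_j=\|\Pi_jh\|_2^2$. As $\hat q$ and $\hat q'$ are independent copies, on $\Omega$ we have
\begin{equation}\label{mv}
\E(T_j\mid\hat P)=m_j,\qquad \Var(T_j\mid\hat P)\le2m_j\nu_j+\nu_j^2 .
\end{equation}

\emph{Step 3: the level.} Under the null, $\|Q(f^\circ)\|=\|Q(f^{[d]})-Q(f)\|\le2L/J$. Lemma~\ref{loj} gives $\dist(\hat P,\W_d)\le K\sigma r^{1/40}$ on $\Omega$, so the first rule in \eqref{test} does not reject when $\Gamma\ge K$.

Expanding $Q(f^\circ)=Q(P+e-b)$ gives
\[
q=\D_Pb+Q(f^\circ)-Q(e-b).
\]
By \eqref{scales} and \eqref{white}, $\|h\|\le CZJ^{-s}+C\rho^2/\sigma$. Hence $m_j\le K\sqrt r/J$ on $\Omega$, and we may assume $m_j\le\nu_j$ by enlarging the constant in $\nu_j$. If $\tau_j\ge2\nu_j$, Chebyshev's inequality and \eqref{mv} give
\[
\sum_{j\ge0}\Pp(T_j>\tau_j\mid\hat P)\le\sum_{j\ge0}12\nu_j^2/\tau_j^2\le K\Gamma^{-2}\sum_{j\ge0}2^{-j/5}.
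\]
Fix $\Gamma\ge1$, polynomial in $pd$, so that this is at most $\alpha/4$. Take it also large enough that $\tau_j\ge48\nu_j/\alpha$ for all $j$, and that $\sup\|\hat P-P\|\le\Gamma\sigma r^{1/40}$ on $\Omega$. The test then has level $\alpha$.

\emph{Step 4: choosing a scale under the alternative.} Suppose $\Delta(f)\ge2R\rho$, and put $\delta(\theta)=\dist\{P(\theta),\W_d\}$. The set $\W_d$ is invariant under adding multiples of the identity, and it embeds in $\W$ by padding with zeros. Thus $\|\delta\|_2\ge\Delta(f)-1/J-C\rho\ge R\rho$ when $R\ge C$. There is an integer $i\ge0$ such that
\[
a=2^{i-1}R\rho,\qquad S=\{\theta:\delta(\theta)>a\}\qquad\text{satisfy}\qquad |S|\ge\mu:=2^{-9i/4}/10 .
\]
Otherwise we would have $\|\delta\|_2^2\le R^2\rho^2(\frac14+\frac1{10}\sum_i2^{-i/4})<R^2\rho^2$. If $a>2\Gamma\sigma r^{1/40}$, the first rule rejects on $\Omega$. From now on assume $a\le2\Gamma\sigma r^{1/40}$.

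\emph{Step 5: the signal survives projection.} Put $t=a/(3\Lambda)$, and define $y(\theta)$ and $\kappa(\theta)$ by \eqref{kappa} with $A=P(\theta)$. These functions are deterministic, and $\kappa>t$ on $S$ by Lemma~\ref{dual}. On each coarse arc,
\[
w(\theta)=\det(\D_{P(\theta)}\D_{P(\theta)}^*+t^2I)
\]
is a positive polynomial. By Cramer's rule, $w$ and $wy$ are polynomials of degree at most $2\ell\dim\mathcal Y$. Therefore $wN^*y$ and $w(\kappa^2-t^2)$ are polynomials of degree at most $M$. The latter is not identically zero on a coarse arc that meets $S$, and we consider only those arcs.

Let $j$ be the least integer with $8M^22^{-j}\le\mu/4$. Call a fine arc $I$ at level $j$ \emph{good} if all complex zeros of $w$ and $w(\kappa^2-t^2)$ are at distance at least $M$ times its length from $I$. There are at most $2M$ zeros per coarse arc, and each excludes at most $2M+2$ fine arcs. The excluded arcs have total measure at most $\mu/4$.

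Let $I$ be a good arc that meets $S$. Then $\kappa>t$ throughout $I$. Integrating the logarithmic derivative of $w$ gives $\sup_Iw\le3\inf_Iw$. Because $Nh=q$ and $wN^*y$ has degree at most $M$,
\begin{equation}\label{key}
\int_Iw\kappa^2=\int_Iw\langle y,q-\D_Pe\rangle
=\int_I\langle wN^*y,\Pi_jh\rangle-\int_Iw\langle\D_P^*y,e\rangle .
\end{equation}
By \eqref{kappa}, $\|\D_P^*y\|\le\kappa$ and $\|N^*y\|\le(1+2\sigma Z/t)\kappa$. Write $\|\cdot\|_{2,I}$ for the norm restricted to $I$. The Cauchy--Schwarz inequality in \eqref{key} yields
\[
t|I|^{1/2}\le\|\kappa\|_{2,I}\le3(1+2\sigma Z/t)\|\Pi_jh\|_{2,I}+C\rho|I|^{1/2}.
\]
For $R\ge K$ the last term is at most $t|I|^{1/2}/2$, and then
\begin{equation}\label{local}
\|\Pi_jh\|_{2,I}^2\ge\frac{|I|\,t^4}{36(t+2\sigma Z)^2}.
\end{equation}

\emph{Step 6: the power.} By Step 1 and Markov's inequality, $|S\cap\{Z>K\}|\le|S|/4$ with probability at least $1-\alpha/4$. On this event, the good arcs that meet $S$ and have $Z\le K$ have total measure at least $\mu/2$. Summing \eqref{local} over them gives
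\[
m_j\ge\frac{\mu a^4}{K(a^2+\sigma^2)} .
\]
Since $2^j\le K2^{9i/4}$, we have $\tau_j\le K\Gamma2^{27i/20}\sqrt r/J$. With \eqref{scales} this gives
\[
\frac{m_j}{\tau_j}\ge\frac{R^42^{2i/5}}{K\Gamma(1+a^2/\sigma^2)} .
\]
If $a\le\sigma$, the right side is at least $R^4/(K\Gamma)$. If $a>\sigma$, then $(2^iR)^{2/5}\ge r^{1/20}$ by \eqref{scales}, while $1+a^2/\sigma^2\le5\Gamma^2r^{1/20}$. The right side is then at least $R^3/(K\Gamma^3)$.

We can therefore choose $R$, polynomial in $pd$, so that $m_j\ge2\tau_j$ in both cases. On $\Omega$, \eqref{mv} now gives
\[
\Pp(T_j\le\tau_j\mid\hat P)\le4(2m_j\nu_j+\nu_j^2)/m_j^2\le12\nu_j/\tau_j\le\alpha/4 .
\]
Adding the four exceptional probabilities shows that the power is at least $1-\alpha$. Hence $\rho_J^*\le2R\rho$. \qed

\subsection{The Lower Bound in Theorem~\ref{rate}}

\emph{Step 1: two priors.} We use only the first two series and the functions $\varphi_1,\varphi_2$, so the tail condition holds automatically. Let
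\[
S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Fix a smooth nonzero $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. With $r$ as before and $\epsilon=c_1r^{-s}$, where $c_1\le1/8$, define for $|\theta|\le\pi$
\[
g_a(\theta)=\epsilon\sum_{b=1}^r\zeta_{ab}\,\chi(r|\theta|/\pi-b+1),\qquad
f_\zeta=c_0\operatorname{diag}(I_2+g_1S_1,\ I_2+g_2S_2).
\]
The pairs $(\zeta_{1b},\zeta_{2b})$ are independent across $b$. Under prior 0 they are uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$. Under prior 1 they are uniform on $\{-1,1\}^2$. These two laws have the same moments of total degree at most three. For small $c_0=c_0(s,L)$, all $f_\zeta$ belong to $\mathcal F_s(L,\gamma)$.

Under prior 0 we have $g_1g_2=0$, so $\Delta(f_\zeta)=0$. Under prior 1, fix $\theta$ and put $z=c_0|g_1(\theta)|=c_0|g_2(\theta)|$. Let $W\in\W$ and $x=\|f_\zeta(\theta)-W\|$. Expand $[W_{11},W_{22}]=0$ around $f_\zeta(\theta)$ and compress to $\operatorname{span}(\varphi_1,\varphi_2)$. The terms containing $I_2$ vanish, and $\|[S_1,S_2]\|=2\sqrt2$. Therefore
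\[
2\sqrt2z^2\le4zx+2x^2,
\]
which forces $x\ge z/2$. Thus $\Delta(f_\zeta)\ge c\epsilon$ under prior 1.

\emph{Step 2: independent frequencies.} Put $n=2J+1$ and $\theta_k=2\pi k/n$. Consider the periodic Gaussian series with autocovariances
\[
\frac{2\pi}n\sum_{|k|\le J}f_\zeta(\theta_k)\exp(-\ii u\theta_k)=\sum_{m\in\mathbb Z}C_{u+mn}.
\]
For every integer $k\ge1$, smoothness of $\chi$ gives $\|C_u\|=O\{(r/|u|)^k\}$ uniformly in $\zeta$. Since $r\le J^{4/7}+1$, the two sets of autocovariances differ by $O(J^{-2})$ for $|u|<J$. Both covariance matrices are bounded below by a fixed multiple of the identity. By \eqref{kl}, the laws of $J$ consecutive observations differ by $o(1)$ in total variation, uniformly in $\zeta$.

It thus suffices to compare the priors when a full period is observed. After Fourier transformation and scaling, the data are independent circular complex Gaussian vectors $z_1,\ldots,z_J$ with covariances $I+A_k=f_\zeta(\theta_k)/c_0$. The vector at frequency zero has a law free of $\zeta$. Under either prior, the groups of vectors belonging to different bumps are independent, and each contains at most $3J/r$ vectors.

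\emph{Step 3: one group.} Put $\beta=\epsilon^2J/r\le c_1^2r^{-1/4}$. Let $\mathcal L_\zeta$ be the likelihood ratio of one group relative to $\zeta=0$, and let $\chi_k$ be the values of its bump. A Gaussian integral under $\zeta=0$ gives
\[
\E(\mathcal L_\zeta\mathcal L_{\zeta'})=\prod_k\det(I-A_kA_k')^{-1}=F(\zeta_1\zeta_1')F(\zeta_2\zeta_2'),
\]
where $F(x)=\prod_k(1-\epsilon^2\chi_k^2x)^{-2}=\sum_mF_mx^m$ and $0\le F_m\le(6\beta)^m$. Let $\bar{\mathcal L}_0$ and $\bar{\mathcal L}_1$ be the prior averages. Let $\delta_{mm'}$ be the difference between the two prior means of $\zeta_1^m\zeta_2^{m'}$. It vanishes for $m+m'\le3$, and $\delta_{mm'}^2\le4\cdot2^{m+m'}$. Hence
\[
\E(\bar{\mathcal L}_0-\bar{\mathcal L}_1)^2=\sum_{m,m'}F_mF_{m'}\delta_{mm'}^2\le C\beta^4 .
\]

We next bound $\bar{\mathcal L}_1$ from below. We have $\log\det(I+A_k)\le\tr A_k=0$. By symmetry, the mean of $(I+A_k)^{-1}-I$ under prior 1 is $A_k^2(I-A_k^2)^{-1}\preceq2\epsilon^2I$. Jensen's inequality gives
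\[
\bar{\mathcal L}_1\ge\exp(-2Y),\qquad Y=\epsilon^2\sum_k\|z_k\|^2 .
\]
Under either mixture, $\Pp(Y>1)\le\E Y^4\le C\beta^4$. On $\{Y\le1\}$,
\[
(\bar{\mathcal L}_0^{1/2}-\bar{\mathcal L}_1^{1/2})^2\le\exp(2)\,(\bar{\mathcal L}_0-\bar{\mathcal L}_1)^2 .
\]
The squared Hellinger distance for one group is therefore at most $C\beta^4$.

Squared Hellinger distance is subadditive over independent groups, so the total is at most $Cr\beta^4\le Cc_1^8$. The two error probabilities of any test then sum to at least $1-Cc_1^4-o(1)$. This exceeds $2\alpha$ for small $c_1$ and large $J$. Hence $\rho_J^*\ge c\epsilon$. \qed

\subsection{Proof of Theorem~\ref{graph}}

Let $m=\lceil J^{1/2}\rceil$. Parseval's identity and $\tr f\le L$ give $v_J\le C/J$ in Part A.2, so the integrated variance of $\tilde f$ is at most $Cm/J$. Its integrated squared bias is at most
\[
C\sum_u\min(1,2|u|/m)^2\|C_u\|^2\le\frac Cm\sum_u|u|\|C_u\|^2\le\frac Cm,
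\]
by Lemma~\ref{blocks}(a) and $s>1/2$. Thus $\E\|\tilde f-f\|_2^2\le CJ^{-1/2}$. If $(i,i')\notin E$, then $f(\theta)\in\W_{ii'}$ almost everywhere. Any false edge therefore requires $\|\tilde f-f\|_2>J^{-1/5}$, and Markov's inequality proves the first claim.

For two members $A=\sum_k\eta_k\otimes\psi_k\psi_k^*$ and $A'=\sum_l\eta_l'\otimes\psi_l'\psi_l'^*$ of $\W$, expanding in both bases as in \citet{hoffman} gives
\[
\|A-A'\|^2=\sum_{k,l}|\langle\psi_k,\psi_l'\rangle|^2\|\eta_k-\eta_l'\|^2\ge\sup_k\inf_l\|\eta_k-\eta_l'\|^2 .
\]
The matrices with zero $(i,i')$ cofactor form a closed set. If $(i,i')\in E$, some $\eta_k(\theta)$ lies outside it on a set of frequencies of positive measure. Hence $\|\dist\{f(\cdot),\W_{ii'}\}\|_2>0$. Since $\|\tilde f-f\|_2\to0$ in probability, each of the finitely many true edges is selected with probability tending to one. \qed

\end{document}
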